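# Sequence to Nearby Sequence: The Latent Dimension of Faithful Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

The REVISE procedure of Mueller et al. (2017) optimizes a predicted outcome over a level set of a Gaussian posterior and decodes the optimum. We determine how many latent dimensions it needs to guarantee a minor revision. For sequences of length $T$, we ask that, with probability $1-\delta$ over the input, the level set contain the code of every sequence within $k$ substitutions and decode only to sequences within Levenshtein distance $K$. Fix the vocabulary, $\delta\in(0,1)$, $k\ge2$ and a sufficiently large $K$. In the worst case over data distributions, the least sufficient dimension is $\Theta(\log T)$ for the diagonal covariances that REVISE uses. It is $\Theta(T/\log T)$ when all inputs share one covariance, and $\Theta(1)$ for full covariances. The lower bounds hold for uniformly random sequences and assume nothing about smoothness, margin or numerical precision. The matching models are existence results, and we do not claim that they can be learned.

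## Introduction

Continuous latent representations allow discrete sequences to be improved by gradient methods. Given a sequence $x_0$, the REVISE procedure of Mueller et al. (2017) computes a Gaussian posterior $q_E(z\mid x_0)$ on $\mathbb R^d$, with mean $E(x_0)$ and diagonal covariance, and returns

$$x^*=D(z^*),\qquad z^*\in\operatorname*{argmax}_{z\in\mathcal C_{x_0}}F(z),\qquad \mathcal C_{x_0}=\{z:q_E(z\mid x_0)\ge\alpha\}. \tag{1}$$

Here $F$ predicts outcomes and $D$ is a decoder. The revision is meant to be natural, better than $x_0$, and similar to $x_0$. The theorems of Mueller et al. address the first two goals, while similarity is enforced only in the latent space. In their simulation, latent displacement is weakly correlated with edit distance. They close by suggesting that a better model or a better-shaped latent geometry might improve similarity.

We ask how far any such improvement can go when similarity is measured in edits. Shrinking $\mathcal C_{x_0}$ to a point guarantees similarity but prevents revision. We therefore also require $\mathcal C_{x_0}$ to contain the code of every sequence that differs from $x_0$ by a few substitutions.

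Our main result is that, for a fixed allowance of at least two substitutions, a sufficiently large fixed edit limit and a fixed failure probability, diagonal posteriors need $\Theta(\log T)$ dimensions. With $o(\log T)$ dimensions, a typical level set that contains all two-substitution neighbors also contains superpolynomially many other sequences. With $O(\log T)$ dimensions, a typical level set can contain exactly the intended sequences. This is exponentially fewer dimensions than an input-independent covariance needs, whereas full covariances remove the dependence on $T$ altogether.

## Related Work

The closest positive result is due to Göös et al. (2025), who show that bounded Hamming distance can be tested by an inner product whose dimension does not depend on the length. Our full-covariance model uses their rank compression lemma, with an added separation argument that yields a decoder. Their theorem also shows that sign-rank cannot give a lower bound growing with $T$ for substitution neighborhoods. The sphere-packing bounds for retrieval of Weller et al. (2025) and Bangachev et al. (2026) assume a margin, and we assume none.

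The closest lower bound we know is in Chandran et al. (2015): representing a Hamming graph on $q$ symbols exactly as an intersection graph of boxes takes $\Omega(\log q)$ dimensions. Our bound concerns ellipsoids, tolerates any fixed gap between the required and permitted distances, and holds on every subset of constant density. The order $T/\log T$ is familiar from coin weighing (Erdős & Rényi, 1963) and the cubicity of the hypercube (Chandran & Sivadasan, 2008). We include the shared-covariance case for comparison.

Our encoder uses random ball carving (Bartal, 1996; Calinescu et al., 2001; Andoni & Indyk, 2006), with a collision estimate in the style of Broder (1997). The lower bounds use the box-counting argument of Erdős (1964), the inequality of Loomis & Whitney (1949), and the dyadic labeling of intervals known from conflict-free coloring (Even et al., 2003).

## Methods

### Feasible Sets

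Let $\mathcal X=\mathcal S^T$, where $s=|\mathcal S|\ge2$. Let $H_k(x)$ be the set of sequences in $\mathcal X$ that differ from $x$ in at most $k$ positions. A *model* consists of an arbitrary map $E:\mathcal X\to\mathbb R^d$, an arbitrary map $D$ from $\mathbb R^d$ to sequences, and positive definite matrices $W_x$ defining

$$\mathcal C_x=\{z:(z-E(x))^\top W_x\,(z-E(x))\le1\}. \tag{2}$$

The model is *shared* if $W_x$ does not depend on $x$, *diagonal* if every $W_x$ is diagonal, and *full* if there is no restriction. The level sets in (1) form a diagonal model. Conversely, every model becomes a family of Gaussian level sets after rescaling (§S1). We write

$$R(x)=\{x'\in\mathcal X:E(x')\in\mathcal C_x\}$$

for the sequences whose codes are feasible.

### Faithful Revision

A model is *$(k,K)$-faithful at $x$* if:

**(F1)** $H_k(x)\subseteq R(x)$.

**(F2)** $D(E(x))=x$, and every sequence in $D(\mathcal C_x)$ is within Levenshtein distance $K$ of $x$.

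Each $z'\in\mathcal C_x$ is the optimum for some outcome model, for instance $F(z)=-\|z-z'\|^2$. The second part of (F2) therefore says exactly that REVISE makes at most $K$ edits whatever $F$ is. All our constructions have $D\circ E=\mathrm{id}$, so in them (F1) makes every member of $H_k(x)$ a possible revision.

### A Hashing Encoder

In the following random diagonal model, each coordinate but the last is a hash of the input. Its variance records whether that hash is stable under small changes to the input.

> **HASH Algorithm**
>
> **Input:** radius $k$, number of hashes $\ell$
>
> **Output:** a diagonal model with $d=\ell+1$
>
> 1. Write sequences in one-hot form in $\{0,1\}^n$, where $n=sT$. Set $\lambda=(15/16)^{1/(4k)}$.
> 2. Independently for each $i\le\ell$, draw an infinite i.i.d. list of Hamming balls. Each has a uniform center and an independent integer radius $\varrho$ with $\Pr(\varrho\ge r)=\lambda^r$ for $r=0,1,\dots$. Let $f_i(x)$ be the index of the first ball containing $x$.
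> 3. Set $E(x)=(f_1(x),\dots,f_\ell(x),\iota(x))$, where $\iota:\mathcal X\to\mathbb Z$ is injective.
> 4. Call $f_i$ *stable at $x$* if it is constant on $H_k(x)$. Give $W_x$ the entry $5$ in stable coordinates and $1/\max_{u,v}\|E(u)-E(v)\|^2$ in all others.
> 5. To compute $D(z)$, round $z$ to integers and return a sequence whose code agrees with the result in the most coordinates.

## Theoretical Properties of Faithful Revision

Proofs are given in §S2 of the Supplementary Material. The first two theorems show that low-dimensional diagonal models have crowded feasible sets. Both use the following assumption on a set $G\subseteq\mathcal X$ and a constant $\gamma\in(0,1]$.

**(A1)** $|G|\ge\gamma|\mathcal X|$, and $H_2(x)\subseteq R(x)$ for every $x\in G$.

**Theorem 1.** *For every integer $A\ge1$ and every $\gamma\in(0,1]$ there are $c>0$ and $T_0$ such that the following holds for all $T\ge T_0$ and $s\ge2$. If a diagonal model with $d\le c\log(sT)$ satisfies (A1), then some $x\in G$ has*
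$$|R(x)\cap G|>(sT)^A.$$

Apply this to the set of all $x$ with $H_2(x)\subseteq R(x)$ and $|R(x)|\le(sT)^A$. It shows that these form less than a $\gamma$ fraction of $\mathcal X$. The obstruction therefore applies to every notion of similarity that permits two substitutions and has neighborhoods of polynomial size.

For Levenshtein distance, let $G$ be the set where a model is $(k,K)$-faithful, with $k\ge2$ and $K\le T$. Every member of $G$ is decoded correctly, so $R(x)\cap G\subseteq D(\mathcal C_x)$. Counting edit sequences then gives

$$|R(x)\cap G|\le(6sT)^K\qquad\text{for all }x\in G. \tag{3}$$

When the dimension is held fixed, the crowding is much more severe.

**Theorem 2.** *Fix $d$, $s$, $\gamma$ and $0<\beta<1/(2d+1)$. For all large $T$, if a diagonal model of dimension $d$ satisfies (A1), then some $x\in G$ has*
$$|R(x)\cap G|>\exp(T^\beta).$$
*Moreover, for large $T$, no diagonal model of dimension $d$ is $(2,T^\beta)$-faithful on a $\gamma$ fraction of $\mathcal X$.*

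The next result shows that the dimension in Theorem 1 has the right order.

**Theorem 3.** *For every $k\ge1$ there are constants $C_k$ and $K_k=O(k^2)$ with the following property. For all $s$, $T$, $\delta\in(0,1)$ and distributions $p_X$ on $\mathcal X$, some diagonal model with $d\le C_k\log(sT/\delta)$ and $D\circ E=\mathrm{id}$ satisfies*
$$R(x_0)=H_k(x_0)\qquad\text{and}\qquad D(\mathcal C_{x_0})\subseteq H_{K_k}(x_0)$$
*with probability at least $1-\delta$ over $x_0\sim p_X$.*

Finally, we compare the three families. For each family, let $d^*$ be the least $d$ such that every $p_X$ on $\mathcal X$ admits a model of dimension at most $d$ that is $(k,K)$-faithful with probability at least $1-\delta$.

**Theorem 4.** *There is $K_0(k)=O(k^4)$ such that, for fixed $s\ge2$, $k\ge2$, $K\ge K_0(k)$ and $\delta\in(0,1)$, as $T\to\infty$:*

| Covariance | $d^*$ |
|---|---|
| shared | $\Theta(T/\log T)$ |
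| diagonal | $\Theta(\log T)$ |
| full | $\Theta(1)$ |

*The lower bounds hold for uniform $p_X$ and every fixed $K$. The shared and full upper bounds are attained by models that are faithful at every input.*

## Discussion

If REVISE is to offer every two-substitution change and guarantee a bounded number of edits on uniformly random inputs, its latent dimension must grow with the sequence length. No architecture, training objective or similarity supervision avoids this while the posteriors remain diagonal. The growth need only be logarithmic, because an input-dependent variance can switch off the coordinates that are locally unreliable.

These results are asymptotic and concern guarantees that hold for every $F$. They give no useful numerical bound for the short sequences studied by Mueller et al., and a particular $F$ may behave better. Our constructions use unrestricted maps and precision, and we have not shown that they match a Gaussian prior or satisfy the assumptions of the naturalness theorems in that paper.

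Two questions remain open. If (F1) also requires insertions and deletions, our lower bounds persist, but we have no matching construction. If a diagonal model must be faithful at every input, our bounds leave the range between $\log T$ and $T/\log T$.

# Supplementary Material

## S1. Ellipsoids as Posterior Level Sets

Fix a model and $\alpha>0$. For $\xi>0$ and $\tau\in(0,1]$, consider the Gaussian with mean $\xi E(x)$ and covariance $(\tau\xi)^2W_x^{-1}$. Its density at $\xi z$ is at least $\alpha$ exactly when

$$(z-E(x))^\top W_x(z-E(x))\le\psi_x(\tau):=-2\tau^2\log\!\big[\alpha(2\pi)^{d/2}(\tau\xi)^d|W_x|^{-1/2}\big].$$

Since $\mathcal X$ is finite, we can choose $\xi$ so small that $\psi_x(1)\ge1$ and $\xi^2W_x^{-1}\preceq I$ for all $x$. As $\psi_x(\tau)\to0$ when $\tau\to0$, some $\tau_x$ depending only on $W_x$ has $\psi_x(\tau_x)=1$. So the sets $\xi\mathcal C_x$ are level sets at the common level $\alpha$, with covariances in the same family and variances at most $1$. The decoder becomes $z\mapsto D(z/\xi)$.

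## S2. Proofs and Auxiliary Lemmas

A *line* in the grid $[q]^m$ is a set of $q$ points obtained by varying one coordinate. We write $L_j(a)$ for the line through $a$ in direction $j$.

**Lemma 1.** *Assume (A1). Let $m\le T$ and $q=(s-1)\lfloor T/m\rfloor$, so that $q\ge sT/(4m)$. Then $[q]^m$ can be identified with a subset of $\mathcal X$ in which $G$ has density at least $\gamma$, and in which $L_j(a)\subseteq R(a)$ for every $a\in G$ and every $j$.*

*Proof.* Identify $\mathcal S$ with $\mathbb Z_s$ and take $m$ disjoint blocks of $\lfloor T/m\rfloor$ positions. Let $v_{j,1},\dots,v_{j,q}$ be the vectors with a single nonzero entry, located in block $j$. For each $u\in\mathcal X$, the map $a\mapsto u+\sum_jv_{j,a_j}$ is injective, and the images of collinear points differ in at most two positions. For uniform $u$, the image of each $a$ is uniform. Some $u$ therefore gives density at least $\gamma$. ∎

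Whenever we apply Lemma 1, we replace $G$ by its intersection with the grid.

**Lemma 2.** *Let $U\subseteq[q]^m$ have density $\eta>0$. For some $a\in U$ there are at least $\eta^{2^m}q^m$ points $b$ with $\prod_j\{a_j,b_j\}\subseteq U$.*

*Proof.* Take $a$ and $b$ independent and uniform. Let $P_j$ be the probability that
$$\{a_1,b_1\}\times\dots\times\{a_j,b_j\}\times\{a_{j+1}\}\times\dots\times\{a_m\}\subseteq U.$$
Condition on all variables except $a_j$ and $b_j$. The event then splits into two independent events of equal probability, and this probability has mean $P_{j-1}$. Hence $P_j\ge P_{j-1}^2$. Since $P_0=\eta$, we get $P_m\ge\eta^{2^m}$. Now average over $a$. ∎

### Proof of Theorem 1.

Apply Lemma 1 with $m=A+1$. For a line $L$ and a latent coordinate $i$, let $\mu_i(L)$ and $\sigma_i(L)$ be the mean and standard deviation of $E_i$ under the uniform distribution on $L$.

Let $a\in G$, and let $w_i(a)$ be the diagonal entries of $W_a$. Averaging (2) over the codes of $L_j(a)$ gives

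$$\sum_iw_i(a)\,\sigma_i(L_j(a))^2\le1\qquad\text{for every }j. \tag{4}$$

**Step 1: a coloring.** For each grid point $a$, put
$$n_{ij}(a)=\left\lfloor m^2\,\frac{E_i(a)-\mu_i(L_j(a))}{\sigma_i(L_j(a))}\right\rfloor,$$
with $n_{ij}(a)=0$ if the denominator vanishes. Let $\pi_i(a)$ be a permutation listing the directions $j$ in nonincreasing order of $\sigma_i(L_j(a))$. The color of $a$ consists of all the $n_{ij}(a)$ and all the $\pi_i(a)$. It records the order of the scales but not their sizes, which may vary without bound.

For uniform $a$ we have $\mathbb E|n_{ij}(a)|\le m^2+1$. Set $B=\lceil2(m^2+1)/\gamma\rceil$. By Markov's inequality, $\sum_{i,j}|n_{ij}(a)|\le Bdm$ outside a set of density at most $\gamma/2$. The number of colors obeying this bound is at most
$$(m!)^d\,2^{dm}\binom{(B+1)dm}{dm}\le2^{Cd},$$
where $C$ depends only on $m$ and $\gamma$. So $G$ has a monochromatic subset $U$ of density at least $\gamma2^{-Cd-1}$.

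**Step 2: monochromatic boxes are feasible.** Suppose $\prod_j\{a_j,b_j\}\subseteq U$. We show that $b\in R(a)$.

Fix $i$, and let $\pi$ be the common value of $\pi_i$ on $U$. Form a path $a=a^0,a^1,\dots,a^m=b$ whose step $t$ sets coordinate $\pi(t)$ to its value in $b$. The whole path lies in $U$. Step $t$ runs along the line
$$L^t=L_{\pi(t)}(a^{t-1})=L_{\pi(t)}(a^t).$$
Its endpoints have the same value of $n_{i,\pi(t)}$, so
$$|E_i(a^t)-E_i(a^{t-1})|\le\sigma_i(L^t)/m^2.$$
The lines $L^t$ and $L^{t+1}$ both pass through $a^t$, and $\pi_i(a^t)=\pi$. Hence $\sigma_i(L^{t+1})\le\sigma_i(L^t)$. Summing over the steps gives
$$|E_i(b)-E_i(a)|\le\frac{\sigma_i(L^1)}m=\frac1m\max_j\sigma_i(L_j(a)).$$
The path depends on $i$, but its endpoints do not. By (4),
$$\sum_iw_i(a)\,(E_i(b)-E_i(a))^2\le\frac1{m^2}\sum_j\sum_iw_i(a)\,\sigma_i(L_j(a))^2\le1.$$

**Step 3: counting.** By Lemma 2 and Step 2, some $a\in U$ has
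$$|R(a)\cap G|\ge\big(\gamma2^{-Cd-1}\big)^{2^m}\Big(\frac{sT}{4m}\Big)^{A+1}.$$
Choose $c$ so that $d\le c\log(sT)$ implies $2^{Cd2^m}\le(sT)^{1/2}$. The right side is then at least $(sT)^{A+1/2}$ times a positive constant depending only on $A$ and $\gamma$. This exceeds $(sT)^A$ for large $T$. ∎

**Lemma 3.** *Color a set $G\subseteq[q]^m$ of density at least $\gamma$. If the average number of colors on a line is at most $\Lambda$, then some color class has at least $(\gamma q/\Lambda)^m$ points.*

*Proof.* Let $M$ be the largest class size. Suppose a class $U$ meets $N_j$ lines in direction $j$. The Loomis–Whitney inequality states that $\prod_jN_j\ge|U|^{m-1}$. By the AM–GM inequality,
$$\sum_jN_j\ge m|U|^{1-1/m}\ge m|U|M^{-1/m}.$$
There are $mq^{m-1}$ lines, so summing over the classes gives $mq^{m-1}\Lambda\ge m\gamma q^mM^{-1/m}$. ∎

### Proof of Theorem 2.

Apply Lemma 1 with $m=\lceil T^\beta\rceil$. For $a\in G$, let $r_i(a)=w_i(a)^{-1/2}$ and
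$$I_i^-(a)=\big[E_i(a)-r_i(a)/\sqrt d,\ E_i(a)\big],\qquad I_i^+(a)=\big[E_i(a),\ E_i(a)+r_i(a)/\sqrt d\big].$$
The box $\prod_i\big(I_i^-(a)\cup I_i^+(a)\big)$ lies in $\mathcal C_a$.

For each $i$, list the distinct values of $E_i$ on the grid as $t_1<t_2<\cdots$. *Label* an interval $I_i^\pm(a)$ by the value $t_u$ in it whose index $u$ is divisible by the largest power of two, say $2^v$. The interval contains no other value whose index is divisible by $2^v$, because one of any two consecutive multiples of $2^v$ is divisible by $2^{v+1}$. In particular, the label is unique.

Color each $a\in G$ by its $2d$ labels. If $a$ and $b$ have the same color, then for each $i$ the value $E_i(b)$ lies between the labels of $I_i^-(a)$ and $I_i^+(a)$. Hence $b\in R(a)$.

We now count the colors on a line $L$ that meets $G$. Fix $i$ and a sign, and let $r$ be the least value of $r_i$ on $L\cap G$. All values of $E_i$ on $L$ lie in an interval of length $2r$, since $L\subseteq R(a)$ for the minimizer $a$. Each interval $I_i^\pm(a)$ with $a\in L\cap G$ has an endpoint there and has length at least $r/\sqrt d$. So the intervals of the chosen sign are pierced by at most $2\sqrt d+2$ points.

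Consider the intervals through one piercing point. For each $v$, their label can only be the nearest value on the left or on the right whose index is divisible by $2^v$. There are at most $1+m\log_2q$ choices of $v$. Each line therefore carries at most
$$\Lambda=\big[2(2\sqrt d+2)(1+m\log_2q)\big]^{2d}=O\big((T^\beta\log T)^{2d}\big)$$
colors. Since $q=\Omega(T^{1-\beta})$ and $1-\beta>2d\beta$, we have $\gamma q/\Lambda\to\infty$. Lemma 3 gives a color class with more than $e^m$ points, which proves the first claim.

For the second claim, apply the first with an exponent strictly between $\beta$ and $1/(2d+1)$, and compare with (3). ∎

### Proof of Theorem 3.

Run HASH. The hashes are almost surely finite, and by construction $D\circ E=\mathrm{id}$ and $H_k(x)\subseteq R(x)$ for every $x$.

Let $h$ denote Hamming distance in $\{0,1\}^n$. One-hot encoding doubles distances, so put $\kappa=2k$, which gives $\lambda^{2\kappa}=15/16$. Fix $x$. For a uniform center $c$, let
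$$Z=\mathbb E\,\lambda^{h(x,c)}=\big((1+\lambda)/2\big)^n.$$
Call a ball *near* if $\varrho\ge h(x,c)-\kappa$. This has probability at most $\lambda^{-\kappa}Z$, and every ball meeting $H_k(x)$ is near. We need three estimates for a single hash $f$.

*Stability.* A ball has $\varrho\ge h(x,c)+\kappa$ with probability $\lambda^\kappa Z$. If the first near ball has this property, it contains $H_k(x)$ and $f$ is stable at $x$. Hence

$$\Pr(f\text{ is stable at }x)\ge\lambda^{2\kappa}=15/16. \tag{5}$$

*Collisions.* Let $h(x,x')=w$. If $f(x)=f(x')$, the first ball containing $x$ also contains $x'$. Therefore

$$\Pr(f(x)=f(x'))\le\frac{\mathbb E\,\lambda^{\max\{h(x,c),\,h(x',c)\}}}Z\le\frac{\mathbb E\,\lambda^{(h(x,c)+h(x',c))/2}}Z=\theta^w, \tag{6}$$

where $\theta=2\sqrt\lambda/(1+\lambda)=1-\Theta(k^{-2})$.

*Separation.* Suppose $w>\kappa$. With probability $(1-\lambda)\lambda^\kappa Z(1+\lambda)^{-w}$, a ball has $\varrho=h(x,c)+\kappa$ and its center agrees with $x$ wherever $x$ and $x'$ differ. Such a ball contains $H_k(x)$ and misses $x'$. Considering the first near ball gives

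$$\Pr\big(f\text{ is stable at }x\text{ and }f(x')\ne f(x)\big)\ge(1-\lambda)\lambda^{2\kappa}2^{-w}. \tag{7}$$

Choose an integer $K_k\ge\kappa$ of order $k^2$ with $\theta^{K_k}\le1/16$. Consider the following events for the $\ell$ independent hashes.

1. At least $7\ell/8$ hashes are stable at $x$.
2. Every $x'$ with $h(x,x')>K_k$ agrees with $x$ in fewer than $\ell/2$ hashes.
3. Every $x'$ with $\kappa<h(x,x')\le K_k$ differs from $x$ in some hash that is stable at $x$.

By (5) and Hoeffding's inequality, the first event fails with probability at most $e^{-\ell/128}$. By (6), the second fails with probability at most
$$\sum_{w>K_k}n^w\,2^\ell\,\theta^{w\ell/2}\le\sum_{w>K_k}\big(n\theta^{\ell/4}\big)^w.$$
By (7), the third fails with probability at most $(n+1)^{K_k}e^{-p_k\ell}$, where $p_k>0$ depends only on $k$. Some $\ell=O_k(\log(n/\delta))$ with $\ell\ge8$ makes the total at most $\delta$.

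Suppose all three events hold. Every $x'\notin H_k(x)$ then differs from $x$ in a stable hash, which contributes at least $5$ to the quadratic form in (2). So $R(x)=H_k(x)$.

Now let $z\in\mathcal C_x$. In each stable coordinate, $|z_i-f_i(x)|\le5^{-1/2}<1/2$. The rounding of $z$ thus differs from $E(x)$ in at most $\ell/8+1$ coordinates. By the definition of $D$, the code of $D(z)$ differs from $E(x)$ in at most $\ell/4+2\le\ell/2$ coordinates. The second event gives $D(z)\in H_{K_k}(x)$.

The random model therefore succeeds at each fixed $x$ with probability at least $1-\delta$. Averaging over $p_X$ gives one model that succeeds on a set of $p_X$-probability at least $1-\delta$. ∎

### Proof of Theorem 4.

For the lower bounds, take $p_X$ uniform and let $G$ be the set where the model is faithful. Then (3) holds, and so does (A1) with $\gamma=1-\delta$.

**Diagonal covariance.** Theorem 1 with $A=K+1$ contradicts (3) for large $T$ unless $d>c\log(sT)$. The upper bound is Theorem 3, since Levenshtein distance is at most Hamming distance.

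**Shared covariance, lower bound.** After a linear change of coordinates, $W_x=I$. Apply Lemma 1 with $m=\lfloor T/\lceil2e/\gamma\rceil\rfloor$, so that $q\ge2e/\gamma$.

Tile $\mathbb R^d$ by a uniformly shifted lattice of cubes of side $2d$, and color each point of $G$ by the cube containing its code. The codes of a line that meets $G$ lie in a unit ball, which meets at most $(1+1/d)^d\le e$ cubes in expectation. For some shift, Lemma 3 applies with $\Lambda=e$ and gives a cube containing the codes of at least $2^m$ points of $G$.

This cube splits into $\lceil2d^{3/2}\rceil^d$ pieces of diameter at most $1$. By (3), each piece contains the codes of at most $(6sT)^K$ points of $G$. Hence
$$2^m\le\lceil2d^{3/2}\rceil^d\,(6sT)^K,$$
which forces $d=\Omega(T/\log T)$.

**Shared covariance, upper bound.** Use one-hot vectors, with $n=sT$ and $\kappa=2k$. Let $d=\lceil10n/\ln n\rceil$ and $E(x)=Mx$, where $M$ has independent $N(0,1/d)$ entries. Let $\mathcal C_x$ be the ball of radius $2\kappa$ about $E(x)$, and let $D$ return a sequence with the nearest code.

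Almost surely $E$ is injective. With probability tending to $1$, all columns of $M$ have norm at most $2$, which gives (F1). For $z\in\mathcal C_x$ we have $\|E(D(z))-E(x)\|\le4\kappa$.

Let $v\in\{0,\pm1\}^n$ have $w\ge(16e\kappa^2)^2$ nonzero entries. Since $\|Mv\|^2\sim(w/d)\chi_d^2$, the Chernoff bound gives
$$\Pr(\|Mv\|\le4\kappa)\le(16e\kappa^2/w)^{d/2}\le w^{-d/4}.$$
Splitting at $w=\sqrt n$, the sum of these probabilities over all such $v$ is at most
$$(2n+1)^{\sqrt n}\,2^{-d/4}+3^nn^{-d/8}\longrightarrow0.$$
So for large $T$, some $M$ gives a model that is $(k,O(k^4))$-faithful at every input.

**Full covariance.** Let $N=2k+1\le T$, and regard the symbols as distinct real numbers. Lemma 3.3 of Göös et al. (2025) states that, for any finite set of real matrices of one size, there is a linear map $\Pi$ into the $N\times N$ matrices with $\operatorname{rank}\Pi(M)=\min\{\operatorname{rank}M,N\}$ on that set. Apply it to the matrices $\operatorname{diag}(x-x')$ and put $A_x=\Pi(\operatorname{diag}x)$. Then $\operatorname{rank}(A_x-A_{x'})$ is the smaller of $N$ and the Hamming distance between $x$ and $x'$.

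Let $E(x)$ list all monomials of degree at most $N$ in the entries of $A_x$. This map is injective, and its dimension depends only on $k$. Every polynomial of degree at most $N$ in $A_x$ is a linear function of $E(x)$. Let $V_x$ be the affine span of the codes of $H_k(x)$.

If $x'\notin H_k(x)$, some $(k+1)\times(k+1)$ minor of $A_u-A_x$ is nonzero at $u=x'$ and vanishes for all $u\in H_k(x)$. Hence $E(x')\notin V_x$.

If $x'\notin H_{2k}(x)$, write
$$\det\big(t(A_u-A_x)+(A_{x'}-A_u)\big)=\sum_{j=0}^Nc_j(A_u)\,t^j.$$
By multilinearity in the columns, $c_j(A_u)=0$ for $j>k$ when $u\in H_k(x)$, and $c_j(A_u)=0$ for $j\le k$ when $u\in H_k(x')$. Setting $t=1$ shows that $\sum_jc_j(A_u)=\det(A_{x'}-A_x)\ne0$. So $\sum_{j>k}c_j$ is a linear function of the code that vanishes on $V_x$ and equals a nonzero constant on $V_{x'}$. Hence $V_x\cap V_{x'}=\emptyset$.

Choose each $\mathcal C_x$ centered at $E(x)$, long enough along $V_x$ to contain the codes of $H_k(x)$, and thin in the orthogonal directions. Since $\mathcal X$ is finite, these ellipsoids can be made so thin that $R(x)=H_k(x)$ for all $x$, and $\mathcal C_x\cap\mathcal C_{x'}=\emptyset$ whenever $x'\notin H_{2k}(x)$.

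Set $D(E(u))=u$. At any other point $z$, let $D(z)$ be some $x'$ with $z\in\mathcal C_{x'}$, or an arbitrary sequence if there is none. Then $D(\mathcal C_x)\subseteq H_{2k}(x)$, so the model is $(k,2k)$-faithful at every input. ∎
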